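# The critical window of the entanglement threshold for random induced states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be the state on $\mathbb C^d\otimes\mathbb C^d$ obtained from a uniformly distributed pure state by tracing out an environment of dimension $s$. Aubrun, Szarek and Ye showed that $\rho$ passes from typically entangled to typically separable at a value of $s$ between $cd^3$ and $Cd^3\log^2d$. We determine the width and the shape of this transition as $d\to\infty$. For every $\varepsilon>0$, uniformly in $s$, the probability of separability is
$$\Phi\Big(\frac{\kappa(s-s_*)}{\sqrt2\,d}\Big)+O(d^{-1/2+\varepsilon}).$$
Here $\Phi$ is the normal distribution function, $\kappa=12.87\ldots$ is explicit, and $s_*=d^3/\kappa+O(d^{2+\varepsilon})$. Even inside the critical window, the purity of $\rho$ decides its separability with probability tending to one. The main step shows that, for $s$ of order $d^3$, the traceless part of the optimal entanglement witness is typically almost collinear with that of $\rho$.

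## 1. Introduction

A random induced state is the marginal of a uniformly distributed pure state of a system and its environment. Take the system to be $\mathbb C^d\otimes\mathbb C^d$ and the environment to be $\mathbb C^s$, and let $\pi_{d,s}$ be the probability that the marginal is separable.

This probability is very small for $s=d^2$ [AS], and it is close to $1$ when $s$ is roughly $d^4$ or larger [HLW]. Aubrun, Szarek and Ye [ASY] proved that there is a threshold $s_0(d)$, with
$$cd^3\le s_0\le Cd^3\log^2d,$$
such that for every $\delta>0$
$$\pi_{d,s}\le2e^{-c(\delta)d^3}\ \text{ if }s\le(1-\delta)s_0,\qquad 1-\pi_{d,s}\le2e^{-c(\delta)s}\ \text{ if }s\ge(1+\delta)s_0.\tag{1.1}$$
We know of no published sharpening of this theorem, which recent papers still quote [LM, LL]. Its logarithm comes from the $MM^*$-estimate, where a logarithm is unavoidable for general convex bodies (see [Bi]).

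By (1.1), the transition takes place in a window of width $o(s_0)$. The true width is discussed as an open problem in [ASY, Section 7.5]. A heuristic calculation there puts the limit of the method at $s_0^{1/2}$, and suggests that this may be close to the truth.

We prove that the width is of order $d$, that is, of order $s_0^{1/3}$, and that $\pi_{d,s}$ has a Gaussian profile inside the window. We also locate the threshold at $d^3/\kappa+O(d^{2+\varepsilon})$, and we replace the exponent $c(\delta)d^3$ in (1.1) by $c\delta^2d^4$ for large $d$. The reason for these results is geometric. In the directions taken by typical induced states, the boundary of the set of separable states is almost a sphere around the maximally mixed state. Its deviations from a sphere are smaller than the fluctuations of the purity.

As in [ASY], we study the gauge of the set of separable states and compare induced states with Gaussian matrices. Two other ideas are borrowed.

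* The first is the Kac–Rice method for spherical spin glasses, with the first moment of Auffinger, Ben Arous and Černý [ABC] and the second moment of Subag [Su]. Bipartite and tensor models close to ours are treated in [Mc, Ki, DM, BS]. Our $\kappa$ equals $4E_0^2$, where $E_0=1.794\ldots$ is the ground state energy of the spherical $4$-spin model. We need a complex model and small error terms, so we prove the required estimates.
* The second is the low-degree truncation of a planted density, known as pseudo-calibration [BHK], together with norm bounds of the kind known for graph matrices [AMP, BLNvH]. Here the truncation serves to compute the moments of a true positive measure.

Section 2 contains the notation and the main theorem. Section 3 describes the optimal witness, and Section 4 deduces the theorem. Section 5 collects some remarks. The technical tools are proved in four appendices.

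## 2. Notation, background and the main theorem

Throughout, $n=d^2$ and $d$ is large. The letters $C,c$ denote positive constants that do not depend on $d$ or $s$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\langle A,B\rangle=\operatorname{tr}A^*B$, and $\|\cdot\|_\infty$ for the operator norm.

### 2.1. States and witnesses

Let $\mathcal M$ be the space of Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$. Let $\mathcal M_0$ be its traceless subspace, and let $E\subset\mathcal M_0$ be the subspace on which both partial traces vanish. Each $V\in\mathcal M_0$ has a unique decomposition
$$V=d^2v+d\,v_1\otimes I+d\,I\otimes v_2,\qquad v\in E,\quad\operatorname{tr}v_1=\operatorname{tr}v_2=0.$$
We use the same lower-case convention for $U$ and $W$. Put $[V]^2=|v|^2+|v_1|^2+|v_2|^2$, so that $|V|\le d^2[V]$.

Let $\Sigma$ be the set of pure product states $\sigma=xx^*\otimes yy^*$, with its invariant probability measure $d\sigma$. For $V\in\mathcal M$ put
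$$V(\sigma)=\langle V,\sigma\rangle,\qquad h(V)=\max_\Sigma V(\sigma),$$
$$V_y=\operatorname{tr}_2\big(V(I\otimes yy^*)\big),\qquad V^x=\operatorname{tr}_1\big(V(xx^*\otimes I)\big).$$
Thus $V(\sigma)=\langle x,V_yx\rangle=\langle y,V^xy\rangle$.

The set of separable states is $\mathcal S=\operatorname{conv}\Sigma$. The gauge of $\mathcal S-I/n$ on $\mathcal M_0$ is
$$\|Y\|_{\mathcal S}=\max\{\langle W,Y\rangle/h(W):W\in\mathcal M_0\setminus\{0\}\}.$$
We call a maximizer $W$ a *normal* at $Y$. The operator $h(W)I-W$ is then an optimal entanglement witness in the direction $Y$. Where the gauge is differentiable, its gradient is $W/h(W)$. By [GB], $\|Y\|_{\mathcal S}\le n|Y|$.

The random induced state is $\rho=AA^*$, with $A$ uniform on the unit sphere of $\mathbb C^{n\times s}$. Equivalently, $\rho=\mathsf W/\operatorname{tr}\mathsf W$, where $\mathsf W=\mathsf A\mathsf A^*$ and $\mathsf A$ is a standard complex Gaussian $n\times s$ matrix. We put
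$$Y=\rho-I/n,\qquad X=n\sqrt s\,Y.$$
The state $\rho$ is separable exactly when $\|Y\|_{\mathcal S}\le1$.

By [ASY, Sections 6 and 7.5], there is $c_0\in(0,1/100]$ such that
$$\pi_{d,s}\le Ce^{-cd^4}\qquad\text{for }s\le c_0d^3.\tag{2.1}$$
Let $\mathcal I$ be the set of integers in $[c_0d^3,d^3]$.

### 2.2. Probabilistic tools

An event holds *with overwhelming probability* if, for every $D$, it fails with probability at most $d^{-D}$ for large $d$. We use the usual notation for stochastic domination: $F\prec F'$, or $F=O_\prec(F')$, means that for every $\varepsilon>0$ we have $|F|\le d^\varepsilon F'$ with overwhelming probability.

Such an estimate is *uniform* in a matrix variable if one exceptional event serves for all values of that variable. In that case random matrices may be substituted for it. The implicit bounds never depend on $s\in\mathcal I$.

We freely use concentration of measure in Gaussian space, on spheres and on the unitary group [Le]. This includes the Poincaré inequality on $S^{N-1}$,
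$$\|F-\mathbf EF\|_{L^p}\le C_pN^{-1/2}\|\nabla F\|_{L^p},\qquad p\ge2.\tag{2.2}$$
We also use hypercontractivity: all moments of the norm of a Gaussian polynomial of bounded degree are comparable. Wick ordering is denoted by ${:}\,\cdot\,{:}$ (see [Ja]).

Let $H$ be a standard Gaussian vector in $\mathcal M$, that is, a GUE matrix. Put
$$G=P_EH,\qquad g=d^{-3/2}G,\qquad\tilde g=d^{-3/2}H,\qquad m(v)=\operatorname{tr}_2(vg)\quad(v\in E).$$
The difference $H-G$ has the form $d^{-1/2}(H_1\otimes I+I\otimes H_2)+d^{-1}\zeta I$, where the $H_i$ are traceless GUE matrices of size $d$ and $\zeta$ is standard normal. Hence $\|H-G\|_\infty$ has bounded moments and $|H-G|\prec d$. Also $|G|^2=d^4+O_\prec(d^2)$. With overwhelming probability $\|G\|_\infty\le3d$, and $\|A\|_\infty\le2/d$ for $s\in\mathcal I$.

An element of $\mathcal M$ is a tensor with four indices, each taking $d$ values. A *flattening* of a tensor is the matrix obtained by declaring some indices to be row indices and the others to be column indices. It is *proper* if both groups are nonempty. Its operator norm is at most the Euclidean norm of the tensor.

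**Definition 2.1.** A random $u\in E$, defined jointly with $H$, is *flat* if $|u|\prec1$, $|m(u)|\prec d^{-1/2}$, and all proper flattenings of $u$ have operator norm $\prec d^{-1/2}$.

Bounded linear combinations of flat matrices are flat. For flat $u$ we have
$$\langle u,G\rangle=d^{3/2}\operatorname{tr}m(u)\prec d^{3/2}.\tag{2.3}$$

### 2.3. The transition from entanglement to separability

Define
$$\kappa=\min_{\omega>1}\ 4\,\frac{\omega+3}{\omega-1}\log\omega=12.87\ldots\tag{2.4}$$
We only use the numerical bounds $12<\kappa<13$, which are checked in Appendix A.

**Theorem 2.2.** *There are an absolute constant $c>0$ and a function $s_*=s_*(d)$ with the following properties. Let $0<\varepsilon<1/2$ and $d\ge d_0(\varepsilon)$. Then*
$$|s_*-d^3/\kappa|\le d^{2+\varepsilon},$$
*and for every integer $s\ge1$:*

(i) $\displaystyle\Big|\pi_{d,s}-\Phi\Big(\frac{\kappa(s-s_*)}{\sqrt2\,d}\Big)\Big|\le d^{-1/2+\varepsilon}$.

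(ii) *Outside an event of probability at most $d^{-1/2+\varepsilon}$, the state $\rho$ is separable if and only if $\operatorname{tr}\rho^2\le1/d^2+1/s_*$.*

(iii) *If $s\le s_*$, then $\pi_{d,s}\le2\exp(-c(s-s_*)^2/d^2)$.*

(iv) *If $s_*\le s\le s_*+d^{5/2-\varepsilon}$, then $1-\pi_{d,s}\le2\exp(-c(s-s_*)^2/d^2)$.*

Part (i) and (1.1) imply that $s_0\sim s_*\sim d^3/\kappa$.

### 2.4. Plan of the proof

To first order $X$ equals $G$, and $h(G)$ is at most about $\beta\approx\sqrt{\kappa d}$. We construct a measure $\mu$ on $\Sigma$, spread over approximate critical points of $G$ at height $\beta$, whose moments can be computed.

If $W$ is a normal at $X$ with $h(W)=\beta$, then the nonnegative function $\beta-W(\sigma)$ has a small $\mu$-integral. Its gradient is therefore small in $L^1(\mu)$. The same is true of the gradient of $G$, and the moment estimates then force $W$ to be close to $G$.

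Consequently the gauge differs from a multiple of the Euclidean norm by a function with a small gradient. By (2.2), this difference hardly fluctuates. The profile then comes from a central limit theorem for the purity.

## 3. Proof that the optimal witness is almost radial

We need three propositions. They are proved in Appendix A, Appendix C, and Appendices B and D, respectively. Fix
$$z=1-1/d,\qquad\beta=\sqrt{z\kappa(d-2-\log^2d)}=\sqrt{\kappa d}\,\big(1+O(d^{-1}\log^2d)\big).\tag{3.1}$$

**Proposition 3.1.** *For $r\ge0$ we have $\mathbf P\big(h(G)>\sqrt{\kappa(d-1)}+r\big)\le Ce^{-r\sqrt{d-1}}$. In particular, $h(\pm G)\le\beta+O_\prec(d^{-1/2})$.*

**Proposition 3.2.** *For $s\in\mathcal I$, one can couple $\rho$ and $H$ so that $X=G+d^{3/2}q'+O_\prec(d)$ in Hilbert–Schmidt norm, with $q'$ flat.*

**Proposition 3.3.** *There are a positive measure $\mu$ on $\Sigma$, depending on $G$, and a flat $q$, such that the following hold uniformly in $V\in\mathcal M_0$.*

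(a) *We have $\mu(\Sigma)=1+O_\prec(1/d)$ and*
$$\int V(\sigma)\,d\mu=\beta d^{-4}\langle V,G\rangle+\langle v,q\rangle+O_\prec(d^{-1/2}[V]).$$

(b) $\int|(\beta I-G)_yx|^2\,d\mu\prec1$.

(c) *We have $\int|V_y|^2d\mu\prec d^2[V]^2$ and $\int|V_yx|^4d\mu\prec d^2[V]^4$. With overwhelming probability,*
$$\int\big(|V_yx|^2+|V^xy|^2\big)\,d\mu\ge cd\,[V]^2.$$

(d) *If $u$ is flat and $U=d^2u$, then*
$$\int\langle U_yx,V_yx\rangle\,d\mu=d\langle u,v\rangle+O_\prec(d^{1/2}[V]),\qquad\int\langle U_yx,V_yU_yx\rangle\,d\mu\prec d^{3/2}[V].$$

*Parts* (b) *and* (c) *also hold with the two tensor factors exchanged.*

The next proposition is the main step. It allows perturbations of $X$, which are needed for Theorem 2.2(iv).

**Proposition 3.4.** *Fix $0<\alpha\le1/2$, put $\eta=d^{-\alpha}$, and let $s\in\mathcal I$. Uniformly over $X'\in\mathcal M_0$ with $|X'-X|\le\eta d^{3/2}$, and over normals $W$ at $X'$ with $h(W)=\beta$,*
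$$|W-X|\prec\eta d^2,\qquad\|X'\|_{\mathcal S}=\frac{d^4}\beta\big(1+O_\prec(\eta d^{-1/2})\big).$$

*Proof.* By Proposition 3.2,
$$X'=G+d^{3/2}q'+O_\prec(\eta d^{3/2}).\tag{3.2}$$
Put
$$B=\beta I-W,\qquad V=W-G,\qquad a=[V],\qquad\gamma=\int B(\sigma)\,d\mu.$$
Then $[W]\prec1+a$. Since $h(W)=\beta$, all the matrices $B_y$ and $B^x$ are positive semidefinite, and $\gamma\ge0$.

*Step 1: a formula for $\gamma$.* Let
$$\Delta=\beta\big(1-d^{-4}\langle W,X'\rangle\big)=\beta\big(1-\beta d^{-4}\|X'\|_{\mathcal S}\big).$$
By (3.2) and (2.3),
$$\langle G,X'\rangle=d^4\big(1+O_\prec(\eta d^{-1/2})\big).\tag{3.3}$$
Since $\|X'\|_{\mathcal S}\ge\langle G,X'\rangle/h(G)$, Proposition 3.1 gives $\max(\Delta,0)\prec\eta$.

Again by (3.2),
$$\langle W,G\rangle=\langle W,X'\rangle-d^{7/2}\langle w,q'\rangle+O_\prec\big(\eta d^{7/2}(1+a)\big).$$
Apply Proposition 3.3(a) to $W$, and use $w=v+G/d^2$ and (2.3). With the flat matrix $u=\beta d^{-1/2}q'-q$, we obtain
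$$\gamma=\Delta+\langle u,v\rangle+O_\prec(\eta(1+a)).\tag{3.4}$$

*Step 2: $\gamma$ is small.* Let $U=d^2u$. Proposition 3.3(c) gives $\int|U_yx|^2d\mu\prec d$. By the Cauchy–Schwarz inequality for the forms $B_y$, and by part (d) applied to $W$,
$$\Big|\int\langle U_yx,B_yx\rangle\,d\mu\Big|^2\le\gamma\int\langle U_yx,B_yU_yx\rangle\,d\mu\prec\gamma\,d^{3/2}(1+a).$$
On the other hand, $B=(\beta I-G)-V$. By parts (b) and (d), the integral on the left equals $-d\langle u,v\rangle+O_\prec(d^{1/2}(1+a))$. As $d^{-1/2}\le\eta$, it follows that
$$\langle u,v\rangle\prec\sqrt{\gamma\eta(1+a)}+\eta(1+a).\tag{3.5}$$
Inserting this in (3.4) and using the upper bound on $\Delta$ gives
$$\gamma\prec\eta(1+a).\tag{3.6}$$

*Step 3: $a$ is small.* We have $\|G_y\|_\infty\le\max(h(G),h(-G))\prec\sqrt d$. So part (c) gives $\int\|B_y\|_\infty d\mu\prec\sqrt d+da$. Positivity of $B_y$ implies $|B_yx|^2\le B(\sigma)\|B_y\|_\infty$, and therefore
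$$\Big(\int|B_yx|\,d\mu\Big)^2\prec\gamma(\sqrt d+da).$$
The same holds for $B^xy$.

Let $R=(|V_yx|^2+|V^xy|^2)^{1/2}$. By part (b) and (3.6),
$$\Big(\int R\,d\mu\Big)^2\prec1+\eta(1+a)(\sqrt d+da).$$
Hölder's inequality gives $(\int R^2)^3\le(\int R)^2\int R^4$. Hence part (c) implies $da^2\prec(\int R\,d\mu)^2$. Combining the two bounds yields
$$a^2\prec\eta^2+\eta a+\eta a^2.$$
Since $\eta$ is a fixed negative power of $d$, the last term can be absorbed, and $a\prec\eta$.

Now $|W-X|\le d^2a+|G-X|\prec\eta d^2$. Finally, (3.4)–(3.6) give $|\Delta|\prec\eta$, which is the assertion about $\|X'\|_{\mathcal S}$. ∎

## 4. Proof of the main theorem

### 4.1. Fluctuations of the purity

Note that $|Y|^2=\operatorname{tr}\rho^2-1/n$. Put
$$T=\frac n{\sqrt2}\big(s|Y|^2-1\big).$$

**Lemma 4.1.** *For every $s\ge1$ we have $\mathbf P(1/2\le s|Y|^2\le2)\ge1-C/n$. For $s\in\mathcal I$ we have $T\prec1$ and, for every $\varepsilon>0$,*
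$$\sup_t|\mathbf P(T\le t)-\Phi(t)|=O(d^{-1/2+\varepsilon}).$$

*Proof.* Let $\mathsf W_0$ be the traceless part of $\mathsf W$ and let $F=|\mathsf W_0|^2$. Then $|Y|^2=F/(\operatorname{tr}\mathsf W)^2$.

Splitting $\mathsf A$ into columns writes $\mathsf W_0$ as a sum of $s$ independent centered vectors in $\mathcal M_0$ with identity covariance. The squared norm of each has variance $O(n^3)$. Hence
$$\mathbf EF=s(n^2-1),\qquad\operatorname{Var}F=2s(s-1)(n^2-1)+O(sn^3).$$
The mean and the variance of $\operatorname{tr}\mathsf W$ both equal $ns$. Chebyshev's inequality gives the first assertion.

For $s\in\mathcal I$ we have $\operatorname{Var}F=2s^2n^2(1+O(1/d))$ and $\operatorname{tr}\mathsf W=ns(1+O_\prec(d^{-5/2}))$. By hypercontractivity,
$$T=\frac{F-\mathbf EF}{\sqrt{\operatorname{Var}F}}+O_\prec(d^{-1/2})\prec1.$$
Chatterjee's inequality [Ch, Theorem 2.2] bounds the total variation distance between $F$ and a normal variable with the same mean and variance by
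$$C\,(\mathbf E|\nabla F|^4)^{1/4}\,(\mathbf E\|\nabla^2F\|_\infty^4)^{1/4}\big/\operatorname{Var}F.$$
The derivatives are taken in $\mathsf A$. We have $|\nabla F|\le4|\mathsf W_0|\,\|\mathsf A\|_\infty$ and $\|\nabla^2F\|_\infty\le12\|\mathsf A\|_\infty^2$. The bound is therefore at most $C\,ns\cdot s/(s^2n^2)=C/n$. ∎

### 4.2. The gauge minus its radial part

Put $s_1=d^3/\kappa$ and
$$\psi(Y)=\|Y\|_{\mathcal S}-\sqrt{s_1}\,|Y|,\qquad e(s)=\mathbf E\,\psi(Y).$$

**Lemma 4.2.** *For $s\in\mathcal I$ and every $\varepsilon>0$,*
$$e(s)=O(d^{-1+\varepsilon}),\qquad\psi(Y)-e(s)\prec d^{-5/2},\qquad e(s+1)-e(s)=O(d^{-7/2+\varepsilon}).$$

*Proof.* Apply Proposition 3.4 with $\alpha=1/2$ and $X'=X$. It gives $\|Y\|_{\mathcal S}=\sqrt{s_1/s}+O_\prec(1/d)$. Lemma 4.1 gives $\sqrt s\,|Y|=1+O_\prec(d^{-2})$. So $\psi(Y)\prec1/d$. Since $|\psi(Y)|\le2n$ always, the first assertion follows.

As $\rho$ has a density, $\psi$ is almost surely differentiable at $Y$. By Proposition 3.4 and (3.1),
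$$\nabla\psi(Y)=\frac{W-X}\beta+\Big(\frac1\beta-\frac{\sqrt{s_1}}{|X|}\Big)X\prec d.$$
The spherical gradient of $A\mapsto\psi(AA^*-I/n)$ has norm at most $2\|A\|_\infty|\nabla\psi(Y)|$. This is $\prec1$, and it is always at most $4n$. Thus (2.2), with $N=2ns$, gives
$$\|\psi(Y)-e(s)\|_{L^p}=O(d^{-5/2+\varepsilon})\qquad\text{for every fixed }p\text{ and }\varepsilon.\tag{4.1}$$
This proves the second assertion.

By [ZS], the density of $\rho$ for $s\ge n$ is $(\det\rho)^{s-n}/N_s$, where $N_s=C_n\prod_{i=0}^{n-1}\Gamma(s-i)/\Gamma(ns)$. The inequalities $1/t\le(\log\Gamma)''(t)\le1/(t-1)$ give
$$\frac{\partial^2}{\partial s^2}\log N_s\le\frac n{s-n}-\frac ns\le\frac C{d^2}\qquad(s\ge c_0d^3).$$
So the likelihood ratio between the laws with parameters $s+1$ and $s$ has, under the latter, variance
$$N_{s+2}N_s/N_{s+1}^2-1\le C/d^2.\tag{4.2}$$
The difference $e(s+1)-e(s)$ is the covariance of this ratio with $\psi(Y)$. The last assertion now follows from (4.1). ∎

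### 4.3. The profile

Extend $e$ to real arguments by linear interpolation. The function $\sqrt{s_1/s}+e(s)$ is larger than $1$ at the left end of $\mathcal I$ and smaller than $1$ at the right end. We define $s_*$ to be its smallest point of value $1$ between these ends:
$$\sqrt{s_1/s_*}+e(s_*)=1.$$
Lemma 4.2 gives $s_*=s_1+O(d^{2+\varepsilon})$ for every $\varepsilon>0$, as claimed. Put
$$\tau=\frac n{\sqrt2}\Big(\frac s{s_*}-1\Big)=\frac{\kappa(s-s_*)}{\sqrt2\,d}\big(1+O(d^{-1+\varepsilon})\big).$$

*Proof of Theorem 2.2* (i) *and* (ii). Let $s\in\mathcal I$. By the definition of $s_*$,
$$\|Y\|_{\mathcal S}-1=\sqrt{s_1}\big(|Y|-s_*^{-1/2}\big)+\psi(Y)-e(s_*).$$
Lemma 4.2 gives $\psi(Y)-e(s_*)\prec d^{-5/2}(1+|\tau|)$. Moreover, $T-\tau=\frac{ns}{\sqrt2}(|Y|^2-1/s_*)$. Hence
$$\|Y\|_{\mathcal S}-1=\frac bn\Big(T-\tau+O_\prec\big(d^{-1/2}(1+|\tau|)\big)\Big),\tag{4.3}$$
where $b=\sqrt{2s_1}\big/\big(s(|Y|+s_*^{-1/2})\big)$ lies in $[c,C]$ with overwhelming probability.

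The purity condition in (ii) is the condition $T\le\tau$. For $0<\delta\le1/2$, the standard Gaussian measure of $\{t:|t-\tau|\le\delta(1+|\tau|)\}$ is at most $C\delta$, whatever $\tau$ is. So (4.3) and Lemma 4.1 give (ii), and then (i), for $s\in\mathcal I$. Constants are absorbed by decreasing $\varepsilon$.

For $s<c_0d^3$, separability is exponentially unlikely by (2.1). For $s>d^3$ we use (1.1). We have just shown that $\pi_{d,\lfloor d^3/10\rfloor}\to1$, so the first half of (1.1) forces $s_0\le d^3/5$. By the second half, entanglement is exponentially unlikely for $s>d^3$. This gives (i) in both ranges. The first assertion of Lemma 4.1 then gives (ii). ∎

### 4.4. The tails

*Proof of Theorem 2.2* (iii) *and* (iv). By (2.1), we may assume $s\in\mathcal I$. By taking $c$ small, we may assume $|\tau|\ge4$. The event $|T|\le2$ has probability more than $0.9$. So (4.3) shows that, with probability at least $0.8$,
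$$\|Y\|_{\mathcal S}\ge1+c|\tau|/n\ \text{ if }\tau<0,\qquad\|Y\|_{\mathcal S}\le1-c\tau/n\ \text{ if }\tau>0.\tag{4.4}$$

Put $r=c'|\tau|d^{-5/2}$, with $c'$ a small absolute constant. We will find a set of matrices $A$ of measure at least $1/2$ such that, for every unit $A'$ with $|A'-A|\le r$, the state $A'A'^*$ is entangled if $\tau<0$ and separable if $\tau>0$. Spherical concentration then bounds the probability of the opposite outcome by $2e^{-cnsr^2}\le2e^{-c\tau^2}$, as required. The set is the one where (4.4) holds, minus the negligible exceptional events of the estimates used below.

Suppose that $\tau<0$. We claim that there is $B\in\mathcal M$, nonnegative on $\Sigma$, with
$$\operatorname{tr}B\rho\le-c|\tau|d^{-3/2},\qquad|B|\le2d^2,\qquad|\tau|\,\|B\|_\infty\le2d^{7/2}.$$

* If $|\tau|\le d^{3/2}$, take $B=\beta I-W$, where $W$ is a normal at $X$ with $h(W)=\beta$. Then $\operatorname{tr}B\rho=\beta(1-\|Y\|_{\mathcal S})$, and Proposition 3.4 gives $\|B\|_\infty\le|B|\le2d^2$.
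* If $|\tau|>d^{3/2}$, take $B=h(G)I-G$. By (3.3) and Propositions 3.1 and 3.4, $\operatorname{tr}B\rho\le\beta(1-\|Y\|_{\mathcal S})+O_\prec(d^{-1/2})$. The norm conditions hold because $|G|\sim d^2$, $\|B\|_\infty\le4d$ and $|\tau|\le d^2$.

This proves the claim. For $|A'-A|\le r$ and $c'$ small,
$$\operatorname{tr}(BA'A'^*)\le\operatorname{tr}B\rho+2|B|\,\|A\|_\infty r+\|B\|_\infty r^2\le(-c+8c'+2c'^2)\,|\tau|d^{-3/2}<0.$$
So $A'A'^*$ is entangled.

Suppose now that $\tau>0$ and $s\le s_*+d^{5/2-\varepsilon}$, so that $\tau\le10d^{3/2-\varepsilon}$. Let $Y'=A'A'^*-I/n$ and $X'=n\sqrt s\,Y'$. Then
$$|Y'-Y|\le2\|A\|_\infty r+r^2\le5r/d,\qquad|X'-X|\le5c'\tau\le d^{3/2-\varepsilon}.$$
By Proposition 3.4 with $\alpha=\varepsilon$, a normal $W$ at $X'$ with $h(W)=\beta$ satisfies $|W|\le2d^2$. Consequently
$$\|Y'\|_{\mathcal S}=\frac{\langle W,Y'\rangle}\beta\le\|Y\|_{\mathcal S}+\frac{10dr}\beta\le1-\frac{(c-10c')\tau}n\le1.$$
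So $A'A'^*$ is separable. ∎

## 5. Further remarks

**5.1. No property has a narrower window.** By (4.2), the probability of any measurable set of states changes by at most $C/d$ when $s\in\mathcal I$ increases by one. In this range of $s$, the separability transition is therefore as sharp as any transition can be, up to a constant factor.

**5.2. The range in part (iv).** The exponent $5/2$ cannot be increased. Indeed, $\pi_{d,s}\le\pi_{2,s}$ by [ASY, Section 3]. The density of a two-qubit induced state is at least $c\det(4\rho)^{s-4}$. Integrating it over a small ball of invertible entangled states gives $1-\pi_{d,s}\ge e^{-Cs}$. So the bound in (iv) fails once $s-s_*$ is a large multiple of $d^{5/2}$.

**5.3. The center of the window.** Theorem 2.2 gives the width and the profile explicitly, but it locates $s_*$ only to within $d^{2+\varepsilon}$. We do not obtain an explicit formula for $s_*$ with error $o(d)$.

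## Appendix A. The maximum over product states: Proposition 3.1

Put
$$\Theta(\omega)=2\log\omega-1-\frac\omega2+\frac3{2\omega}.$$
Then $\Theta(1)=0$ and $\Theta'(\omega)=-(\omega-1)(\omega-3)/(2\omega^2)$. So $\Theta$ has a single zero $\omega_*$ in $(1,\infty)$, and $\omega_*>3$. The function minimized in (2.4) has derivative $-8\Theta(\omega)/(\omega-1)^2$. Its minimum is therefore at $\omega_*$, and
$$\kappa=(\omega_*+3)^2/\omega_*>12.$$
Taking $\omega=5$ gives $\kappa\le8\log5<13$.

The matrix $H-G$ is symmetric in law and independent of $G$. Evaluating $H$ at a maximizer of $G$ gives $\mathbf P(h(G)>t)\le2\,\mathbf P(h(H)>t)$. It is thus enough to treat $H$.

**The Kac–Rice formula.** Put $\nu=d-1$ and $N=4\nu$. Near $\sigma$, use the chart on $\Sigma=\mathbb{CP}^\nu\times\mathbb{CP}^\nu$ given by normalizing $(x+\xi)\otimes(y+\zeta)$, with $\xi\perp x$ and $\zeta\perp y$. To second order, $H$ equals
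$$H(\sigma)(1-|\xi|^2-|\zeta|^2)+2\operatorname{Re}(\xi^*p_1+\zeta^*p_2)+\big\{\xi^*K_1\xi+\zeta^*K_2\zeta+2\operatorname{Re}(\xi^*P\zeta+\xi^*Q\bar\zeta)\big\}.$$
Here $p_1,p_2,P,Q$ have standard complex Gaussian entries and $K_1,K_2$ are GUE matrices. They come from different entries of $H$, so they are independent of each other and of $H(\sigma)$.

The real quadratic form in braces has the same eigenvalues as
$$M=\begin{pmatrix}K_1&0&P&Q\\0&\bar K_1&\bar Q&\bar P\\P^*&Q^T&K_2&0\\Q^*&P^T&0&\bar K_2\end{pmatrix},\qquad\text{and}\qquad\mathbf EM^2=3\nu I.$$
The volume of $\Sigma$ is $(\pi^\nu/\nu!)^2$, the gradient has density $(4\pi)^{-2\nu}$ at zero, and the Hessian is equivalent to $2(M-H(\sigma))$. Counting local maxima by the Kac–Rice formula [AW, Chapter 6] gives
$$\mathbf P(h(H)>t_0)\le\frac1{(\nu!)^2}\int_{t_0}^\infty\mathbf E\big[\det(t-M)\mathbf 1_{M\le t}\big]\,e^{-t^2/2}\,dt.\tag{A.1}$$

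**The determinant.** Let $t\ge\sqrt{\kappa\nu}$ and fix $\theta\in(\sqrt{12/\kappa},1)$. By [BBvH, Theorem 1.2 and (1.10)], a centered Gaussian Hermitian matrix of size $N$ satisfies
$$\mathbf E\|M\|_\infty\le2\|\mathbf EM^2\|_\infty^{1/2}+C\|\mathbf EM^2\|_\infty^{1/4}\,\|\operatorname{Cov}M\|_\infty^{1/4}(\log N)^{3/4}.$$
Here $\operatorname{Cov}M$ is the covariance matrix of the entries, whose norm is bounded in our case. By Gaussian concentration, $\mathbf P(\|M\|_\infty>\theta t)\le e^{-cd}$.

Let $f(\lambda)=\log\max(1-\lambda,1-\theta)$. Then $\operatorname{tr}f(M/t)$ is a $C$-Lipschitz function of the underlying Gaussian variables, so
$$\mathbf E\big[\det(t-M)\mathbf 1_{M\le t}\big]\le t^N\,\mathbf Ee^{\operatorname{tr}f(M/t)}\le Ct^Ne^{\mathbf E\operatorname{tr}f(M/t)}.$$
Take an odd integer $L\sim\log^2d$. For $\lambda\le\theta$ we have $f(\lambda)\le-\sum_{k\le L}\lambda^k/k$. The event $\|M\|_\infty>\theta t$ contributes an error of at most $NC^Le^{-cd}=o(1)$. Hence
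$$\mathbf E\operatorname{tr}f(M/t)\le-\sum_{k\le L}\frac{\mathbf E\operatorname{tr}M^k}{kt^k}+o(1).$$

The odd moments vanish. All the numbers $\mathbf EM_{ij}M_{kl}$ are nonnegative, so all terms in Wick's formula are nonnegative. Each noncrossing pairing contributes exactly $N(3\nu)^k$ to $\mathbf E\operatorname{tr}M^{2k}$. Thus $N^{-1}\mathbf E\operatorname{tr}M^{2k}$ is at least the corresponding moment of the semicircle law $\mathrm{sc}$ of variance $3\nu$. Since $12\nu/t^2<\theta^2$, the semicircle terms with $k>L$ contribute $o(1)$. Therefore
$$\mathbf E\big[\det(t-M)\mathbf 1_{M\le t}\big]\le C\exp\Big(N\int\log(t-\lambda)\,d\,\mathrm{sc}(\lambda)\Big).$$

**Conclusion.** Write $t=\sqrt\nu\,(\omega+3)/\sqrt\omega$ with $\omega\ge\omega_*$. The last integral equals $\frac12\log(\nu\omega)+\frac3{2\omega}$. Since $\nu!\ge(\nu/e)^\nu$, the integrand in (A.1), with its prefactor, is at most $Ce^{\nu\Theta(\omega)}$.

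The derivative of $\Theta$ with respect to $t/\sqrt\nu$ is $-(\omega-1)/\sqrt\omega\le-1$. So this integrand is at most $Ce^{-\sqrt\nu(t-\sqrt{\kappa\nu})}$, and the proposition follows. ∎

## Appendix B. The measure $\mu$ and its truncation

### B.1. Construction

Let $P_\sigma$ be the orthogonal projection of $\mathcal M$ onto
$$\mathcal T_\sigma=\{(x\xi^*+\xi x^*)\otimes yy^*+xx^*\otimes(y\zeta^*+\zeta y^*):\xi,\zeta\in\mathbb C^d\}.$$
The vectors $V_yx$ and $V^xy$ depend only on $P_\sigma V$, and
$$|P_\sigma V|^2=2|V_yx|^2+2|V^xy|^2-3V(\sigma)^2.\tag{B.1}$$

Consider the Gaussian law on $\mathcal M$ with mean $\beta\sigma$ and covariance $I-zP_\sigma$. Let $\tilde{\mathcal L}_\sigma$ be its density with respect to the law of $H$. This density is square integrable. Define
$$\mathcal L_\sigma=\mathbf E[\tilde{\mathcal L}_\sigma(H)\mid G],\qquad d\mu=\mathcal L_\sigma\,d\sigma.$$
The construction is symmetric in the two tensor factors.

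For $V\in\mathcal M$ we have
$$\mathbf E\big[\tilde{\mathcal L}_\sigma\,e^{\langle V,H\rangle-|V|^2/2}\big]=\exp\big(\beta V(\sigma)-\tfrac z2|P_\sigma V|^2\big).$$
This identifies the chaos expansion of $\tilde{\mathcal L}_\sigma$. After conditioning on $G$, it reads
$$\mathcal L_\sigma={:}\exp\big(\beta G(\sigma)-\tfrac z2|P_\sigma G|^2\big){:}\,,\tag{B.2}$$
meaning that the $j$-th chaos component is the Wick-ordered Taylor term of degree $j$. Write $\mathcal L_\sigma^{\le L}$ for the sum of the components of degree at most $L$.

*Proof of Proposition 3.3* (b). Under the density $\tilde{\mathcal L}_\sigma$ we have $H=\beta\sigma+K$, where $K$ is centered with covariance $I-zP_\sigma\le I$. Then
$$(G-\beta I)_yx=\beta\big((1-1/d)^2-1\big)x+K_yx-(K-P_EK)_yx.$$
The first term is $O(d^{-1/2})$. The second has second moment $(1-z)d=1$. The third has second moment at most that of $\|H-G\|_\infty$ under the original law, which is bounded.

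This Gaussian vector therefore has bounded moments. In other words, $\mathbf E\int|(\beta I-G)_yx|^{2p}d\mu\le C_p$ for all $p$. The claim follows from the inequalities of Markov and Hölder, together with $\mu(\Sigma)\prec1$, which is proved independently in Appendix D. ∎

### B.2. Truncation

**Lemma B.1.** *For each fixed $L$ and each deterministic measurable function $\phi$ on $\Sigma$ with $|\phi|\le1$,*
$$\mathbf E\Big|\int\phi\,(\mathcal L_\sigma-\mathcal L_\sigma^{\le L})\,d\sigma\Big|^2\le C_Ld^{-L/4}.$$

The proof uses an elementary inequality, in which the constant $\kappa$ appears a second time. For $a,b\in(0,1)$ put
$$J=\log\frac{(1-z^2ab^2)(1-z^2a^2b)}{(1-a)(1-b)},\qquad K_t=\frac{tab}{1+tab+\dfrac{2tb(1-a)}{1-tb}+\dfrac{2ta(1-b)}{1-ta}}.$$

**Lemma B.2.** *We have $J\ge(a+b)/2$ and $\kappa K_z\le J$.*

*Proof.* Since $1-z^2ab^2\ge1-b^2$ and $1-z^2a^2b\ge1-a^2$, we have $J\ge\log(1+a+b)\ge(a+b)/2$.

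For the second inequality, put
$$r=\sqrt{ab},\qquad\theta=\sqrt{\frac{(1-a)(1-b)}{(1-za)(1-zb)}},\qquad\lambda=\frac{r(1+zr)}\theta.$$
Write $1-z^2ab^2=(1-a)+a(1-zb)(1+zb)$, and similarly with $a$ and $b$ exchanged. The Cauchy–Schwarz inequality and $(1+za)(1+zb)\ge(1+zr)^2$ give $J\ge2\log(1+\lambda)$. Taking $\omega=1+\lambda$ in (2.4) yields
$$\kappa\le(2+8/\lambda)J.$$
It remains to show that $1/K_z\ge2+8/\lambda$.

The arithmetic-geometric mean inequality gives $1/K_z\ge1+1/(zr^2)+4\theta/r$. By Cauchy–Schwarz again,
$$\frac1\theta\ge1+\frac{(1-z)r}{\sqrt{(1-a)(1-b)}}\ge1+\frac{(1-z)r}{1-r}=\frac{1-zr}{1-r}.$$
Consequently
$$\frac1{K_z}-2-\frac8\lambda\ge\frac{1-zr^2}{zr^2}-\frac{4\theta(1-zr)}{r(1+zr)}\ge\frac{(1-r)\big((1+r)(1+zr)-4zr\big)}{zr^2(1+zr)}\ge0.\qquad∎$$

*Proof of Lemma B.1.* Let $\Lambda_j(\sigma,\sigma')$ be the $L^2$ inner product of the $j$-th chaos components of $\tilde{\mathcal L}_\sigma$ and $\tilde{\mathcal L}_{\sigma'}$. Conditional expectation is a contraction, so it suffices to prove
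$$\iint\Big|\sum_{j>L}\Lambda_j\Big|\,d\sigma\,d\sigma'\le C_Ld^{-L/4}.\tag{B.3}$$
Put $a=|\langle x,x'\rangle|^2$ and $b=|\langle y,y'\rangle|^2$. Their joint density is $(d-1)^2(1-a)^{d-2}(1-b)^{d-2}$.

*Step 1: the generating function.* Choose phases so that $x'=\sqrt a\,x+\sqrt{1-a}\,e$, with $e\perp x$ a unit vector. Let $R_1$ be the reflection that exchanges $x$ and $x'$ and fixes $\{x,e\}^\perp$. Define $R_2$ similarly for $y$ and $y'$. Conjugation by $R_1\otimes R_2$ is a symmetric isometry of $\mathcal M$ which exchanges $\mathcal T_\sigma$ and $\mathcal T_{\sigma'}$. Let $\mathcal C$ be its compression to $\mathcal T_\sigma$.

The directions $(x\xi^*+\xi x^*)\otimes yy^*$ with $\xi\perp x,e$ are eigenvectors of $\mathcal C$, with eigenvalue $\sqrt a\,b$ and multiplicity $2(d-2)$. The direction $\xi=ie$ has eigenvalue $-b$. The second factor likewise gives the eigenvalues $a\sqrt b$ and $-a$.

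Three directions remain: $\sigma$, the direction $\xi=e$, and its analogue in the second factor. On them $\mathcal C$ has the matrix
$$pp^T-\operatorname{diag}(0,b,a),\qquad p=\big(\sqrt{ab},\ \sqrt{2b(1-a)},\ \sqrt{2a(1-b)}\big)^T.$$
Inverting a rank-one perturbation gives $\langle\sigma,t\mathcal C(I+t\mathcal C)^{-1}\sigma\rangle=K_t$.

Take an orthonormal eigenbasis $(f_i)$ of $\mathcal C$, with eigenvalues $c_i$, and put $b_i=\beta\langle\sigma,f_i\rangle$. In this basis and its reflection, the two densities factor over independent pairs of Gaussian variables with correlations $c_i$. The $i$-th pair contributes to $\sum_jw^j\Lambda_j$ the factor
$$\sum_k\frac{(wzc_i)^k}{k!}\mathrm{He}_k\Big(\frac{b_i}{\sqrt z}\Big)^2=(1-w^2z^2c_i^2)^{-1/2}\exp\Big(\frac{b_i^2}z\,\frac{wzc_i}{1+wzc_i}\Big),$$
by Mehler's formula for the Hermite polynomials $\mathrm{He}_k$. Thus, for $|w|\le1$,
$$\Lambda(w):=\sum_jw^j\Lambda_j=\det(I-w^2z^2\mathcal C^2)^{-1/2}\exp\big(\beta^2K_{wz}/z\big).\tag{B.4}$$

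*Step 2: the region $a+b\le d^{-3/4}$.* Here $\|\mathcal C\|_\infty\le Cd^{-3/4}$ and $\operatorname{tr}\mathcal C^2\le Cd^{-5/4}$. For complex $|w|\le d^{1/4}$ we also have $\beta^2|K_{wz}|\le Cd^{-1/4}$. So the right side of (B.4) is analytic and bounded on that disc. Cauchy's estimates give $|\Lambda_j|\le Cd^{-j/4}$, which proves (B.3) on this region.

*Step 3: the region $a+b>d^{-3/4}$.* This region has measure at most $Ce^{-cd^{1/4}}$. Since $\|\mathcal C\|_\infty\le1$, Cauchy's estimates on $|w|=1/d$ give $|\Lambda_j|\le Cd^j$ everywhere. So the terms with $j\le L$ have a negligible integral, and it remains to integrate $\Lambda(1)$.

By (B.4) and (3.1), the product of $\Lambda(1)$ and the density of $(a,b)$ is at most
$$d^{9/2}\exp\big(-(d-2)J+(d-2-\log^2d)\,\kappa K_z\big).$$
If $a+b\le1/13$, then $\kappa K_z\le13ab\le(a+b)/4\le J/2$, so the exponent is at most $-cd^{1/4}$. If $a+b>1/13$, Lemma B.2 bounds the exponent by $-J\log^2d\le-(\log^2d)/26$. In both cases the contribution is smaller than any power of $d$. ∎

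## Appendix C. Flat matrices and the GUE approximation: Proposition 3.2

**Lemma C.1.** *Let $Z\in\mathcal M$ be random, and suppose that the law of $(H,Z)$ is invariant under simultaneous conjugation by unitary $n\times n$ matrices. Assume that*
$$\|Z\|_\infty\prec1/d,\qquad\operatorname{tr}Z\prec1,\qquad\operatorname{tr}Z\tilde g\prec1.$$
*Then $u=P_EZ$ is flat, and $|Z-u|\prec1/d$.*

*Proof.* Let $K,S$ be fixed complex matrices and let $\mathsf U$ be a Haar unitary. By concentration on the unitary group, $\langle S,\mathsf UK\mathsf U^*\rangle$ is subgaussian around its mean $\langle S,I\rangle\operatorname{tr}K/n$, with parameter $C\|K\|_\infty|S|/d$. By invariance, we may apply this conditionally to $K=Z$ and to $K=Z\tilde g$.

The norm of a proper flattening of $u$ is controlled by $e^{Cd^3}$ functionals $\langle P_ES,Z\rangle$ with $|S|=1$, coming from nets of two spheres. It is therefore $\prec d^{3/2}d^{-2}=d^{-1/2}$. Also $|u|\le d\|Z\|_\infty\prec1$.

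The traceless part of $Z-u$ has $O(d^2)$ coordinates, each $\prec d^{-2}$. Its scalar part has norm $|\operatorname{tr}Z|/d$. Hence $|Z-u|\prec1/d$.

Since $\|Z\tilde g\|_\infty\prec d^{-3/2}$, the entries of $\operatorname{tr}_2(Z\tilde g)-d^{-1}\operatorname{tr}(Z\tilde g)I$ are $\prec d^{-2}$. So $|\operatorname{tr}_2(Z\tilde g)|\prec d^{-1/2}$. Finally,
$$|m(u)-\operatorname{tr}_2(Z\tilde g)|\le\sqrt d\,\big(|Z-u|\,\|\tilde g\|_\infty+\|u\|_\infty|g-\tilde g|\big)\prec d^{-1/2}.\qquad∎$$

The lemma applies to $Z=\tilde g^2-I/d$. Indeed, $\operatorname{tr}Z$ and $\operatorname{tr}Z\tilde g$ are centered Gaussian polynomials, and their variances are bounded by the Gaussian Poincaré inequality.

Let $\mathrm{pt}$ denote transposition of the second factor. It preserves the law of $H$, commutes with $P_E$, and permutes the flattenings. It also satisfies $\operatorname{tr}_2(u^{\mathrm{pt}}g)=\operatorname{tr}_2(u\,g^{\mathrm{pt}})$. Therefore
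$$q_1=P_E(\tilde g^2)\quad\text{and}\quad q_2=P_E\big(((\tilde g^{\mathrm{pt}})^2)^{\mathrm{pt}}\big)\quad\text{are flat.}\tag{C.1}$$

*Proof of Proposition 3.2.* Let $L$ be the strictly lower triangular part of $H$. By Bartlett's decomposition, we may take $\mathsf W=(D+L)(D+L)^*$. Here $D$ is positive, diagonal and independent of $H$, and the $D_{ii}^2$ are independent gamma variables with shape $s-i+1$ and scale $1$.

Put $Z=d^{-3}(LL^*-\mathbf ELL^*)$. Then
$$\mathsf W-sI=(D^2-\mathbf ED^2)+LD+DL^*+d^3Z.$$
We have $|D^2-\mathbf ED^2|\prec d\sqrt s$, $\|D/\sqrt s-I\|_\infty\prec1/d$, $|L|\prec d^2$ and $|H-L-L^*|\prec d$. Hence
$$(\mathsf W-sI)/\sqrt s=H+d^3s^{-1/2}Z+O_\prec(d).$$

Since $\|L\|_\infty\prec d$, we have $\|Z\|_\infty\prec1/d$. As above, $\operatorname{tr}Z$ and $\operatorname{tr}Z\tilde g$ are centered Gaussian polynomials with bounded variance (the second is odd in $H$).

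Now conjugate $(\mathsf W,H,Z)$ by an independent Haar unitary. This preserves the laws of $\mathsf W$ and of $H$, and Lemma C.1 applies to the new pair $(H,Z)$. So $q'=(d^3/s)^{1/2}P_EZ$ is flat. Taking traceless parts gives
$$\mathsf W_0/\sqrt s=G+d^{3/2}q'+O_\prec(d).$$
It remains to note that $X=(ns/\operatorname{tr}\mathsf W)\,\mathsf W_0/\sqrt s$ and $ns/\operatorname{tr}\mathsf W=1+O_\prec(d^{-5/2})$. ∎

## Appendix D. The moments of $\mu$: Proposition 3.3

### D.1. Expansion in networks

We call the indices of a tensor its *legs*. A leg has color 1 or 2, according to the factor of $\mathbb C^d\otimes\mathbb C^d$ to which it refers. An element of $E$ has one input leg and one output leg of each color. The matrix $v_i$ has one input leg and one output leg of color $i$.

A *network* is a finite family of tensors in which the inputs are matched with outputs of the same color. Its value is obtained by summing over the matched indices. All our tensors have vanishing partial traces, so a network in which some tensor is joined to itself is identically zero. We discard such networks.

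If the tensors of a network are put in a linear order, then
$$|\text{value}|\le\prod_{\text{tensors}}\big\|\text{flattening (legs to earlier tensors}\mid\text{legs to later tensors)}\big\|_\infty.\tag{D.1}$$
Indeed, the value is the composition of these flattenings, each tensored with an identity.

A *test function* $\phi(\sigma)$ is built from a bounded number of *test tensors* of norm at most $1$. Each is an element of $E$ or a traceless $d\times d$ matrix. Some legs are joined to each other. The remaining $2f$ legs, called *free*, are contracted with $x,\bar x$ or $y,\bar y$, and the result is multiplied by $d^f$. Examples are $d^2v(\sigma)$ and $d^3\langle u_yx,v_yx\rangle$.

A test function is a combination of at most $d^C$ monomials, with coefficients at most $d^C$. Apply Lemma B.1 to each monomial. For any $D$, we obtain $L$ such that, outside an event of probability $d^{-D}$,
$$\int\phi\,d\mu=\int\phi\,\mathcal L_\sigma^{\le L}\,d\sigma+O(d^{-1})$$
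for all choices of the test tensors. The main terms found below have degree at most two and do not depend on $L\ge2$. So it suffices to work with $\mathcal L_\sigma^{\le L}$ for an arbitrary fixed $L\ge2$.

By (B.1) and (B.2), $\mathcal L_\sigma^{\le L}$ is a bounded linear combination of the Wick orderings of
$$\beta^p\,G(\sigma)^{p+2k}\,|G_yx|^{2l}\,|G^xy|^{2l'}.$$
This monomial contains $j=p+2k+2l+2l'$ copies of $G$ and has $4j-2l-2l'$ free legs. We integrate over $x$ and over $y$ by the formula
$$\int(xx^*)^{\otimes i}\,dx=\frac1{d(d+1)\cdots(d+i-1)}\sum_{\pi\in\mathfrak S_i}\pi.$$
Each resulting network has a coefficient of order $d^f\,d^{p/2}\,d^{-f-2j+l+l'}=d^{-3j/2-k}$. Hence $\int\phi\,\mathcal L_\sigma^{\le L}d\sigma$ is a sum of boundedly many terms ${:}\mathcal N(g,\dots,g){:}$ with bounded real coefficients. Here $\mathcal N$ is a network formed from the test tensors and $j\le L$ copies of $g=d^{-3/2}G$.

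### D.2. Estimating a network

Write $g=j^{-1/2}(g_1+\dots+g_j)$, where the $g_i$ are independent copies of $g$. Then
$${:}\mathcal N(g,\dots,g){:}=j^{j/2}\,\mathbf E[\mathcal N(g_1,\dots,g_j)\mid g].$$
By Jensen's inequality, it suffices to bound the moments of $\sup|\mathcal N(g_1,\dots,g_j)|$. The supremum may be taken over any deterministic set of test tensors.

Delete the test tensors from the network, and call the remaining connected components *clusters*. We regard each cluster as a single tensor. A cluster with $j$ vertices and $j-1+k$ internal edges has $2j+2-2k$ legs. We call $k\ge0$ its *cycle rank*. Since no tensor is joined to itself:

* a cluster with $k\le1$ has at least four legs;
* a cluster with no legs has $k\ge3$.

Fix a flattening of a cluster, which assigns each leg to the row side or to the column side. Assign the vertices to the two sides as well. An edge *crosses* if its endpoints are on different sides, and a leg crosses if it is not on the side of its vertex. Let $\lambda$ be the least possible number of crossings. For a proper flattening, $\lambda\ge1$ by connectedness.

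**Lemma D.1.** *For all fixed $p$ and $\varepsilon>0$, the operator norm of this flattening has $L^p$ norm $O(d^{\varepsilon+(1-k-\lambda)/2})$.*

*Proof.* We use the iterated noncommutative Khintchine inequality ([HP]; see [BLNvH, Theorem 2.4]). It concerns a matrix which is multilinear in $j$ independent standard Gaussian vectors. Up to a factor $C_j$ times the $(j/2)$-th power of the logarithm of the dimensions, it bounds the expected norm by the largest norm of a flattening of the coefficient tensor. In these flattenings, each of the $j$ Gaussian indices is added either to the rows or to the columns.

In our case, such a flattening is $d^{-3j/2}$ times a compression of a tensor product. The product has one factor for each of the $3j+1-k$ edges and legs. A crossing factor is the identity matrix, of norm $1$. Any other factor is the vector $\sum_ie_i\otimes e_i$, of norm $\sqrt d$. The norm is therefore at most
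$$d^{-3j/2}\,d^{(3j+1-k-\lambda)/2}=d^{(1-k-\lambda)/2}.$$
Hypercontractivity gives the higher moments. ∎

Suppose now that *each test tensor has at most three free legs*. Then each cluster with $k\le1$ meets at least two test tensors. Order the test tensors in any way, and insert each such cluster between two of the tensors that it meets. Insert the other clusters anywhere.

By Lemma D.1, every cluster contributes $O_\prec(1)$ to (D.1). It contributes $O_\prec(d^{-1/2})$ unless $k=0$ and $\lambda=1$. In particular, uniformly in the test tensors,
$$\int\phi\,d\mu\prec1.\tag{D.2}$$

### D.3. Proof of part (a)

For $\phi=1$, the empty network gives $1$. Every other network consists of clusters without legs, and each of these is $\prec1/d$. So $\mu(\Sigma)=1+O_\prec(1/d)$.

For $\phi=d\langle x,v_1x\rangle$ or $\phi=d\langle y,v_2y\rangle$, every network contains a cluster, and all its clusters have $k\ge2$. The integral is thus $O_\prec(d^{-1/2})$.

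For $\phi=d^2v(\sigma)$, use Lemma D.1 with $\lambda=0$. At most one cluster has $k\le1$, and such a cluster takes all four legs of $v$. It is $\prec d^{1/2}$, while any additional cluster then has no legs and is $\prec1/d$. So the network is $O_\prec(d^{-1/2})$ unless it consists of $v$ and a single cluster with $k\le1$. There are two such cases.

* If $k=0$, the cluster is a single vertex. Its contribution is
$$\beta(d+1)^{-2}\langle v,G\rangle=\beta d^{-2}\langle v,G\rangle+O_\prec(d^{-1/2}).$$
* If $k=1$, the cluster has two vertices, joined by one edge of each color. The value of the network is $\langle v,g^2\rangle$ or $\langle v,((g^{\mathrm{pt}})^2)^{\mathrm{pt}}\rangle$. Wick ordering has no effect, since $\mathbf Eg^2$ is a multiple of $I$. Replacing $g$ by $\tilde g$ changes these values by $O_\prec(1/d)$.

This proves (a), with $q$ a bounded linear combination of the flat matrices $q_1,q_2$ of (C.1). ∎

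### D.4. Proof of parts (c) and (d)

Put $\xi_V=d^{3/2}v_yx+d^{1/2}v_1x$. Then
$$V_y=d^2v_y+d\,v_1+d\langle y,v_2y\rangle I,\qquad V_yx=\sqrt d\,\xi_V+d\langle y,v_2y\rangle x.\tag{D.3}$$
The two upper bounds in (c) follow from (D.2), applied to $d^2|v_y|^2$, $d^6|v_yx|^4$, $d^2|v_1x|^4$ and $d^4\langle y,v_2y\rangle^4$.

**A bound on $m$.** Let $m_0(v)$ be the traceless part of $m(v)$. We claim that, with overwhelming probability,
$$|m_0(v)|\le0.8\,|v|\quad\text{and}\quad|m(v)|\le2|v|\qquad\text{for all }v\in E.\tag{D.4}$$
For a traceless complex $d\times d$ matrix $S$ with $|S|=1$, we have
$$\operatorname{Re}\langle S,m(v)\rangle=\langle v,g_S\rangle,\qquad g_S=\tfrac12\big((S\otimes I)g+g(S^*\otimes I)\big).$$
With $\tilde g$ in place of $g$, a direct computation gives $\mathbf E|g_S|^2=1/2$. By Jensen's inequality, $\mathbf E|g_S|^2\le1/2$ for $g$ itself. As $|g_S|$ is $d^{-3/2}$-Lipschitz in $G$, it exceeds $3/4$ with probability at most $e^{-cd^3}$.

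A net of $e^{Cd^2}$ matrices $S$ now gives the first bound in (D.4). The second follows because $|\operatorname{tr}m(v)|\le|v||g|$ and $|g|\sim\sqrt d$.

**The quadratic form.** We next prove that, uniformly in $U,V\in\mathcal M_0$,
$$\begin{aligned}\int\langle\xi_U,\xi_V\rangle\,d\mu={}&\langle u,v\rangle-\langle m(u),m(v)\rangle\\&+\big\langle u_1+\sqrt\kappa\,m(u),\ v_1+\sqrt\kappa\,m(v)\big\rangle+O_\prec(d^{-1/2}[U][V]).\end{aligned}\tag{D.5}$$
By homogeneity, assume $[U]=[V]=1$. The integrand is a sum of four test functions. Each has two test tensors, and each of those has one or three free legs.

By Section D.2, we need only consider networks in which every cluster is a tree with $\lambda=1$. A tree with $j$ vertices has $2j+2$ legs, and at most six legs are available. So there is at most one cluster, and $j\le2$.

* *No cluster.* The contribution is
$$\int\langle\xi_U,\xi_V\rangle\,d\sigma=\tfrac d{d+1}\langle u,v\rangle+\langle u_1,v_1\rangle.$$

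* *One vertex.* Since $\lambda=1$, three of its legs go to one test tensor and one leg goes to the other. The latter must be $u_1$ or $v_1$, because otherwise its two remaining legs would be joined to each other. These networks come from the term $\beta G(\sigma)$. They contribute
$$\beta d^{-1/2}(1+O(1/d))\big(\langle u_1,m(v)\rangle+\langle m(u),v_1\rangle\big).$$

* *Two vertices.* The test tensors are $u$ and $v$, and $\lambda=1$ forces each vertex to send all three of its legs to the same test tensor. The internal edge then has color 1, and the value of the network is $\langle m(u),m(v)\rangle$. The quadratic term in (B.2) is
$$\tfrac12(\beta^2+3z)G(\sigma)^2-z|G_yx|^2-z|G^xy|^2.$$
The network arises twice from the first summand, once from the second, and not at all from the third. Its coefficient is
$$\frac{\beta^2+3z}d-z+O(1/d)=\kappa-1+O(d^{-1}\log^2d).$$
Wick ordering subtracts $\mathbf E\langle m(u),m(v)\rangle$, computed for deterministic $u$ and $v$. This is $O(d^{-2})$, because $\mathbf E|m(v)|^2\le d^{-2}|v|^2$.

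Adding the three contributions and using (D.4) proves (D.5).

**The lower bound in (c).** Take $U=V$ in (D.5). Since $v_1$ is traceless and $\kappa>1$, the main term is at least
$$|v|^2-|m_0(v)|^2+|v_1+\sqrt\kappa\,m_0(v)|^2.$$
By (D.4), this is at least $c(|v|^2+|v_1|^2)$. By (D.3) and (D.2),
$$\int|V_yx|^2\,d\mu\ge cd\big(|v|^2+|v_1|^2\big)-O_\prec(d^{1/2}[V]^2).$$
Adding the corresponding estimate for $V^xy$ completes the proof of (c).

**Part (d).** Here $u_1=u_2=0$, $|u|\prec1$ and $|m(u)|\prec d^{-1/2}$. So the first assertion follows from (D.2)–(D.5).

For the second assertion, write $\langle U_yx,V_yU_yx\rangle=d^2\phi_1+d^2\phi_2+d\,\phi_3$, where
$$\phi_1=d^4\langle u_yx,v_yu_yx\rangle,\qquad\phi_2=d^3\langle u_yx,v_1u_yx\rangle,\qquad\phi_3=d^4|u_yx|^2\langle y,v_2y\rangle.$$
The term $\phi_3$ is handled by (D.2). For $\phi_1$ and $\phi_2$ we must gain a factor $d^{-1/2}$. By homogeneity and flatness, it suffices to do so uniformly over $[V]\le1$ and over the deterministic set of $u\in E$ with $|u|\le1$ whose proper flattenings have norm at most $d^{-1/2}$.

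In any network, the edges of color 1 form disjoint cycles. One of them contains the path $u,v,u$ (or $u,v_1,u$). This cycle closes either by an edge between the two copies of $u$, or by a path inside a single cluster.

Order the test tensors with $v$ (or $v_1$) first, followed by the two copies of $u$. If the cycle closes through a cluster, put that cluster between the two copies. Insert the other clusters as in Section D.2.

The first copy of $u$ now has both an earlier and a later neighbor. So it enters (D.1) through a proper flattening, of norm at most $d^{-1/2}$. All the other factors are $O_\prec(1)$. This proves (d), and completes the proof of Proposition 3.3. ∎

## References

[AMP] K. Ahn, D. Medarametla, A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

[AS] G. Aubrun, S. Szarek, *Tensor products of convex sets and the volume of separable states on N qudits*, Phys. Rev. A 73 (2006).

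[ASY] G. Aubrun, S. Szarek, D. Ye, *Entanglement thresholds for random induced states*, Comm. Pure Appl. Math. 67 (2014); arXiv:1106.2264.

[ABC] A. Auffinger, G. Ben Arous, J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. 66 (2013).

[AW] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[BBvH] A. Bandeira, M. Boedihardjo, R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. 234 (2023); arXiv:2108.06312.

[BLNvH] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.

[BHK] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput. 48 (2019).

[BS] E. Bates, Y. Sohn, *Balanced multi-species spin glasses*, arXiv:2507.06522.

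[Bi] P. Bizeul, *Optimal $MM^*$ bounds for convex bodies*, arXiv:2607.29458.

[Ch] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Related Fields 143 (2009); arXiv:0705.1224.

[DM] S. Dartois, B. McKenna, *Injective norm of real and complex random tensors I: from spin glasses to geometric entanglement*, arXiv:2404.03627.

[GB] L. Gurvits, H. Barnum, *Largest separable balls around the maximally mixed bipartite quantum state*, Phys. Rev. A 66 (2002).

[HP] U. Haagerup, G. Pisier, *Bounded linear operators between $C^*$-algebras*, Duke Math. J. 71 (1993).

[HLW] P. Hayden, D. Leung, A. Winter, *Aspects of generic entanglement*, Comm. Math. Phys. 265 (2006).

[Ja] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[Ki] P. Kivimae, *The ground state energy and concentration of complexity in spherical bipartite models*, arXiv:2107.13138.

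[LM] C. Lancien, K. McShane, *Moment-based PPT criteria for random bipartite states*, arXiv:2607.11369.

[Le] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[LL] Z. Liu, Z.-W. Liu, *On the geometry, typicality, and detectability of quantum magic*, arXiv:2609.03944.

[Mc] B. McKenna, *Complexity of bipartite spherical spin glasses*, arXiv:2105.05043.

[Su] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. 45 (2017).

[ZS] K. Życzkowski, H.-J. Sommers, *Induced measures in the space of mixed quantum states*, J. Phys. A 34 (2001).
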